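# Topological data analysis on quantum computers beyond the clique-density barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Betti numbers summarize the shape of a dataset, and their estimation at high orders is a candidate for quantum speedup. Known algorithms, including the short-depth NISQ-TDA algorithm of Akhalwaya et al., look for $k$-simplices among all $\binom nr\approx(en/r)^r$ sets of $r=k+1$ points, and pay for the size of this search space. We present Greedy-TDA, which lowers the base $e$ of this cost. Under the hypotheses of NISQ-TDA, it returns the same estimate with the same circuit depth and number of circuits, and the base is at most $1.79$ whenever zero is not already a valid answer. For relative-error estimation the base drops to $2$ on every clique complex, and to any fixed number above $1$ once $n/r$ is large enough. No base below $1$ is possible unless $\mathsf{NP}\subseteq\mathsf{BQP}$. For an inverse-polynomial spectral gap, the worst-case time falls from $2^{n/2}$ to $1.29^n$, up to polynomial factors.

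## 1 Introduction

Topological data analysis (TDA) describes $n$ data points through the holes of a simplicial complex built on them. The Betti number $\beta_k$ counts the $k$-dimensional holes. It is the nullity of a matrix indexed by the set $S_k$ of $k$-simplices, so direct methods become impractical as $k$ grows.

Lloyd et al. (2016) proposed estimating $\beta_k/|S_k|$ on a quantum computer. Akhalwaya et al. (2024) replaced phase estimation with Chebyshev polynomials and obtained a short-depth algorithm, NISQ-TDA. Their main theorem gives additive error $\epsilon$ with probability $1-\eta$ from $O(\log(1/\eta)/\epsilon^2)$ random vectors and polynomial degree $O(\log(1/\epsilon)/\sqrt\delta)$, where $\delta$ is the spectral gap. For constant $\eta$, the resulting time is

$$
O\!\left(\frac1{\epsilon^2}\max\left\{\frac{n\log(1/\epsilon)}{\sqrt\delta},\ \frac n{\zeta_k}\right\}\right),\qquad \zeta_k=\frac{|S_k|}{\binom nr},\quad r=k+1. \tag{1}
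$$

The fastest general algorithms we know of (McArdle et al., 2022; Berry et al., 2024) use amplitude amplification to replace $1/\zeta_k$ by its square root. For relative error, the corresponding factor is $\sqrt{\binom nr/\beta_k}$. Hardness results indicate that some exponential cost is unavoidable (Schmidhuber & Lloyd, 2023), and a large clique density $\zeta_k$ remains a standing requirement in recent work (Strelchuk et al., 2026).

However, dense clique complexes have few holes. Every clique complex satisfies $\beta_k\le(n/r-1)^r$ (Kozlov, 1997; see Beers & Botnan, 2025, Theorem 10). Since $\binom nr\ge(n-r)^r/r!$ and $r!\le e\sqrt r\,(r/e)^r$,

$$
\frac{\beta_k}{|S_k|}\ge\epsilon\quad\Longrightarrow\quad \frac1{\zeta_k}\ge\frac{\epsilon\,e^{r-1}}{\sqrt r}. \tag{2}
$$

Thus (1) is exponential in $k$ on every input for which zero is not a valid answer.

In this paper we show that this factor $e^r$ is not inherent. Our algorithm, Greedy-TDA, starts from simplices with few common neighbors, which a random greedy scan finds far more often than uniform sampling does. A return-time identity then accounts for the simplices that the scan misses. Theorem 1 improves the main theorem of Akhalwaya et al. with no change in input, hypotheses or output. Theorem 2 improves the relative-error bound of Berry et al. and reaches the optimal base. Theorem 3 locates the density at which polynomial time stops being possible.

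## 2 Preliminaries

We first fix notation and state the standard tools that we use.

**Topological data analysis:** Let $G$ be the graph on $[n]$ that joins the close pairs of data points, and let $\Gamma$ be its clique complex, including the empty simplex. The graph is arbitrary. We assume $S_k\ne\emptyset$ and $k\ge1$, since $\beta_0$ is found by a graph search.

Two distinct vertices *conflict* if they are not adjacent, and $A$ is the $0/1$ matrix of conflicts. For a vertex set $\sigma$, let $N(\sigma)$ be the set of vertices outside $\sigma$ that are adjacent to all of $\sigma$. The *up-degree* of a simplex is $u(\sigma)=|N(\sigma)|$.

Vertex sets are encoded as $n$-qubit basis states. Let $a_v$ be the Jordan–Wigner annihilation operators and $P$ the projector onto the simplices of $\Gamma$. The boundary operator is $\partial=\sum_va_vP$, and the Laplacian is $\Delta=\partial\partial^\dagger+\partial^\dagger\partial$. Its block on the span of $S_k$ is $\Delta_k$. Vectors in $\ker\Delta_k$ are called *harmonic* and are annihilated by $\partial$ and $\partial^\dagger$. The projector $\Pi$ onto them has rank $\beta_k$. For an $n\times n$ matrix $M$ we write $\widehat M=\sum_{v,w}M_{vw}a_v^\dagger a_w$.

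**Quantum computing:** The notation $O^*$ hides factors polynomial in $n$ and $\log(1/(\epsilon\delta\eta))$. Time includes classical sampling. Coin biases and rotation angles are computed to $O^*(1)$ bits, and the resulting error is absorbed into $\eta$.

Suppose a circuit accepts with unknown probability $\pi$. Given $\pi_0>0$, put $\bar\pi=\max\{\pi,\pi_0\}$. With probability $1-\eta$, one can estimate $\pi$ to within $\epsilon\bar\pi$ from

$$
O\big(\lceil\epsilon^{-2}/\bar\pi\rceil\big)\ \text{independent runs},\quad\text{or}\quad O\big(\lceil\epsilon^{-1}/\sqrt{\bar\pi}\,\rceil\big)\ \text{coherent uses}, \tag{3}
$$

up to factors polylogarithmic in $1/\eta$ and $1/\pi_0$. These are the Chernoff bound and amplitude estimation (Brassard et al., 2002), each preceded by a halving search for $\bar\pi$.

**Quantum TDA:** As in NISQ-TDA, we assume that the spectrum of $\tilde\Delta_k=\Delta_k/n$ lies in $\{0\}\cup[\delta,1]$. For $\xi\in(0,1)$, let

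$$
m=\left\lceil\frac{\ln(2/\xi)}{2\sqrt\delta}\right\rceil,\qquad f(x)=T_m\!\left(\frac{1+\delta-2x}{1-\delta}\right)\Big/\,T_m\!\left(\frac{1+\delta}{1-\delta}\right),
$$

where $T_m$ is the Chebyshev polynomial. Then $f(0)=1$, $|f|\le1$ on $[0,1]$, and $|f|\le2e^{-2m\sqrt\delta}\le\xi$ on $[\delta,1]$. Hence the *filter* $F=f(\tilde\Delta_k)$ satisfies

$$
\|F-\Pi\|\le\xi,\qquad \Pi\preceq F^2\preceq\Pi+\xi^2I. \tag{4}
$$

The unitary $\tilde B=n^{-1/2}\sum_v(a_v+a_v^\dagger)$ obeys $(P\tilde BP)^2=\Delta/n$. Singular value transformation (Gilyén et al., 2019) block-encodes any real even polynomial of $P\tilde BP$ that is bounded by $1$ on $[-1,1]$. It uses a number of calls to $\tilde B$ and to the test for $P$ that is linear in the degree.

So there is a circuit that accepts a state $\psi$ with probability $\|F\psi\|^2$ and, on acceptance, has applied $F$. With the components of Akhalwaya et al., it has depth $O(nm)$ on $O(n^2)$ qubits. Its phase factors depend only on $m$ and $\delta$, and we regard them as precomputed.

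## 3 Greedy-TDA

The algorithm combines the filter with three further components. Their costs are expressed through

$$
b(\alpha)=\alpha^{-\alpha/(1-\alpha)},\qquad \Phi(\alpha)=\left(\frac{b(\alpha)\,n}{r}\right)^r,\qquad 0\le\alpha\le1.
$$

The function $b$, extended continuously to the endpoints, is increasing, with

$$
b(0)=1,\qquad b(1/e)<1.79,\qquad b(1/2)=2,\qquad b(1)=e.
$$

We also put $z=r!\,|S_k|/n^r$ and $\alpha_k=z^{1/r}$, so that $\alpha_k\le\zeta_k^{1/r}$.

The first component is the **greedy sampler**. It scans the vertices in random order and keeps each vertex that is adjacent to all those already kept. After a rejection step, it returns every $k$-simplex of up-degree at most $\alpha n$ with probability exactly $1/\Phi(\alpha)$. The analysis is in the spirit of the coding lemma of Paturi et al. (1997), and the case $\alpha=0$ recovers the known bound $(n/r)^r$ on maximal cliques of size $r$ (Nielsen, 2002). Clique counting has previously used Turán's theorem (Jain & Seshadhri, 2017) and, on random graphs, greedy sampling (Boix-Adserà et al., 2019).

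The second component is the **reversed walk**. If we resample the vertices of a simplex one at a time, we soon reach up-degree at most about $\alpha_kn$. Otherwise the walk would have more possible endpoints than there are ordered simplices. Running the walk backwards from a greedy sample gives an almost uniform element of $S_k$, by the return-time argument of Kac (1947).

The third component, used for relative error, is the **return-time estimator**. It alternates two projective tests, as in Marriott & Watrous (2005). It recovers $\beta_k$ from any efficiently sampled set of states on which every harmonic vector has noticeable weight. Our main technical task is to construct such a set of nearly the smallest possible size.

> **Algorithm 1: Greedy-TDA for the normalized Betti number**
>
> **Input:** $G$, $k$, and parameters $\epsilon,\delta,\eta$. **Output:** an estimate $\chi_k$.
>
> 1. Starting from $\bar z=1$, halve $\bar z$ until the success rate of the reversed walk shows that $\bar z/4<z\le\bar z$.
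> 2. Set $\alpha=\min\{1,(2\bar z)^{1/r}\}$.
> 3. Do the following $\mathrm{n_v}$ times. Repeat the greedy sampler and the reversed walk until they return a simplex $\sigma$. Then run the filter with $\xi=\epsilon/4$ on $|\sigma\rangle$.
> 4. Return the fraction $\chi_k$ of filter runs that accepted.

**Analyses:** We now state the guarantees. The components are specified in Appendix A, and the theorems are proved in Appendix B.

**Theorem 1.** *Let $G$, $k$ and $\epsilon,\delta,\eta\in(0,1)$ be given, and suppose the spectrum of $\tilde\Delta_k$ lies in $\{0\}\cup[\delta,1]$. Choose*

$$
\mathrm{n_v}=\left\lceil\frac{2\ln(4/\eta)}{\epsilon^2}\right\rceil,\qquad m=\left\lceil\frac{\ln(8/\epsilon)}{2\sqrt\delta}\right\rceil .
$$

*Algorithm 1 runs $\mathrm{n_v}$ quantum circuits of depth $O(nm)$. With probability at least $1-\eta$, it returns $\chi_k$ with $\big|\chi_k-\beta_k/|S_k|\big|\le\epsilon$ in total time*

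$$
O^*\!\left(\frac1{\epsilon^2}\Big(\frac1{\sqrt\delta}+K\Big)\right),\qquad K=\frac{\Phi(\alpha_k)}{|S_k|}.
$$

*With amplitude estimation, the time is $O^*\big(\epsilon^{-1}(\delta^{-1/2}+\sqrt K)\big)$. Neither version needs to know $|S_k|$. Moreover, if $\beta_k/|S_k|\ge\epsilon$, then*

$$
K\le\frac{e\sqrt r}{\epsilon}\cdot\frac{(1.79\,n/r)^r}{|S_k|}. \tag{5}
$$

The quantity $K$ takes the place of $1/\zeta_k$ in (1). When $r\to\infty$ and $r=o(n)$, their ratio is $K\zeta_k=(b(\alpha_k)/e+o(1))^r$. The saving is therefore at least $1.5^r$ when $\beta_k/|S_k|\ge\epsilon=e^{-o(r)}$, and it is $e^{r-o(r)}$ when $\alpha_k\to0$.

The next result estimates $\beta_k$ itself, including when $\beta_k/|S_k|$ is exponentially small.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\bar\beta=\max\{\beta_k,1\}$. With probability at least $1-\eta$, one can compute $\hat\beta$ with $|\hat\beta-\beta_k|\le\epsilon\bar\beta$ in time*

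$$
O^*\!\left(\frac1\epsilon\sqrt{\frac{C}{\delta\,\bar\beta}}\right),
$$

*or from $O^*(\epsilon^{-2}C/\bar\beta)$ independent circuits of size $O^*(\delta^{-1/2})$. The following values of $C$ are admissible.*

*(a) If $r\le n/2$, then $C=\Phi(\tfrac12-\tfrac rn)\le\min\{(2n/r)^r,\ 1.66^n\}$. If $r>n/2$, then $\beta_k=0$.*

*(b) For each fixed $\gamma>0$ there is a constant $c_\gamma$ such that $C=((1+\gamma)n/r)^r$ is admissible whenever $n\ge c_\gamma r$.*

Here $C$ replaces $\binom nr$ in the bound of Berry et al. For inverse-polynomial $\delta$, part (a) decides whether $\beta_k=0$ in time $O^*(1.29^n)$ instead of $O^*(2^{n/2})$. For $r=o(n)$, part (b) brings $C$ within an arbitrarily small exponential factor of the largest value that $\beta_k$ can take.

**Theorem 3.** *(a) Under the hypotheses of Theorem 1, suppose that $n\ge4(r+1)^2/\epsilon$ and that a number $1\le s\le|S_k|$ is given. With probability at least $1-\eta$, one can estimate $\beta_k$ to within $\epsilon|S_k|$, using circuits of depth $O(nm)$, in time*

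$$
O^*\!\left(\frac1{\epsilon^2\sqrt\delta}\Big(1+\frac{(n/r)^r}{s}\Big)\right).
$$

*(b) Fix $\gamma\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no polynomial-time quantum algorithm performs this task with $\epsilon=1/10$, even if $\delta\ge1/n$, $\beta_k\ge s/2$ and $s\ge2^{-r^\gamma}(n/r)^r$.*

For inverse-polynomial $\delta$, polynomial time thus extends from densities $1/\mathrm{poly}(n)$ down to $e^{-r}/\mathrm{poly}(n)$, and essentially no further. Part (b) also shows that $1+\gamma$ in Theorem 2(b) cannot be replaced by a constant below $1$, because $C/\beta_k$ would then be bounded on the hard instances.

## 4 Comparisons and Examples

For $r\to\infty$ and $r=o(n)$, each cost above contains a factor $((\lambda+o(1))n/r)^r/X$, or its square root when amplitude estimation is used. The table lists $\lambda$ and $X$.

| Method | Output | $X$ | Base $\lambda$ |
|---|---|---|---|
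| Lloyd et al.; Akhalwaya et al. | $\beta_k/\lvert S_k\rvert\pm\epsilon$ | $\lvert S_k\rvert$ | $e$ |
| Theorem 1 | $\beta_k/\lvert S_k\rvert\pm\epsilon$ | $\lvert S_k\rvert$ | $b(\alpha_k)$; at most $1.79$ in (5) |
| Berry et al. | $(1\pm\epsilon)\beta_k$ | $\beta_k$ | $e$ |
| Theorem 2(a) | $(1\pm\epsilon)\beta_k$ | $\beta_k$ | $2$ |
| Theorem 2(b) | $(1\pm\epsilon)\beta_k$ | $\beta_k$ | any constant above $1$ |
| Theorem 3(a) | $\beta_k\pm\epsilon\lvert S_k\rvert$ | $s$ | $1$ |

**Complete multipartite graphs.** The benchmark of Berry et al. has $r$ parts of size $n/r$, so $|S_k|=(n/r)^r$, $\beta_k=(n/r-1)^r$ and $\delta=1/r$. For $n\gg r^2$, the earlier general bounds contain a factor of about $e^r$, or $e^{r/2}$. Theorem 3(a) runs in polynomial time on this graph and on every other gapped graph with comparably many simplices.

**Harmonic vectors of large up-degree.** Let $G$ be the join of $r$ graphs, each a disjoint union of two cliques of size $n/(2r)$. Then $\beta_k=1$. The harmonic vector is supported on simplices with one vertex in each factor, all of which have up-degree exactly $n/2-r$. So the up-degree threshold behind Theorem 2(a) cannot be lowered, and part (b) requires a different set of starting states.

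## 5 Conclusions

The clique-density cost of quantum TDA can be reduced exponentially in $k$ with no new assumption on the data. The improvements are superpolynomial once $k$ grows faster than $\log n$. They are asymptotic: we have not optimized polynomial factors, the constant $c_\gamma$ is very large, and we have not studied hardware noise. It remains open whether the base $1.79$ in Theorem 1 can be lowered to $1$, and what the best worst-case constant is in place of $1.29$.

## Appendix A: Greedy-TDA details

We begin with two elementary facts about $b$. For $0<\alpha\le1$,

$$
\ln b(\alpha)=\int_0^1\frac{\alpha\,dx}{\alpha+(1-\alpha)x},\qquad \ln\frac{b(\alpha)}\alpha=\int_0^1\frac{dx}{\alpha+(1-\alpha)x}.
$$

So $b(\alpha)$ increases and $b(\alpha)/\alpha$ decreases, which gives

$$
\Phi(\alpha)\le\Phi(\alpha')\le(\alpha'/\alpha)^r\,\Phi(\alpha)\qquad(0<\alpha\le\alpha'\le1). \tag{6}
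$$

Also, $\ln b(\alpha)\le\sqrt\alpha$, because the logarithmic mean of $1$ and $\alpha$ is at least their geometric mean.

### A.1 A Laplacian identity

For $W\subseteq[n]$, let $I_W$ be the diagonal $n\times n$ indicator matrix of $W$. Let $h_W=P\sum_{v\in W}a_v^\dagger$, which has norm at most $\sqrt n$.

**Lemma 1.** *On the range of $P$,*

$$
\partial h_W+h_W\partial=D_W+P\,\widehat{I_WA}\,P,
$$

*where $D_W$ is diagonal with entries $|W\cap(\sigma\cup N(\sigma))|$.*

*Proof.* Apply the anticommutator of $a_wP$ and $Pa_v^\dagger$ to a simplex $\sigma$.

- If $v=w$, the result is $|\sigma\rangle$ when $v\in\sigma\cup N(\sigma)$, and zero otherwise.
- If $v$ and $w$ are adjacent, both products vanish unless $w\in\sigma$ and $v\notin\sigma$. In that case $\sigma\cup\{v\}$ is a clique exactly when $(\sigma\setminus\{w\})\cup\{v\}$ is, so the two products cancel.
- If $v$ and $w$ conflict, then $a_wPa_v^\dagger|\sigma\rangle=0$, leaving $Pa_v^\dagger a_w|\sigma\rangle$.

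Sum over $v\in W$ and all $w$. ∎

Taking $W=[n]$ gives the familiar formula

$$
\Delta_k=r+u+P\widehat AP, \tag{7}
$$

where $u$ acts diagonally. Column $\sigma$ of $P\widehat AP$ has one entry $\pm1$ for each vertex that conflicts with exactly one vertex of $\sigma$. It therefore has at most $n-r-u(\sigma)$ nonzero entries, as observed by Apers et al. (2023).

### A.2 Greedy sampler

A *$C$-sampler* for a set $Y$ is a polynomial-time classical procedure that returns each element of $Y$ with probability exactly $1/C$, and otherwise fails. Given $C_i$-samplers for polynomially many disjoint sets, running the $i$th with probability proportional to $C_i$ gives a $(\sum_iC_i)$-sampler for their union.

**Lemma 2.** *For every graph with at most $n$ vertices, every $1\le r\le n$ and every $\alpha\in[0,1]$, there is a $(b(\alpha)n/r)^r$-sampler for the $r$-cliques with at most $\alpha n$ common neighbors.*

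*Proof.* We may assume there are exactly $n$ vertices, by adding isolated vertices and discarding outputs that contain one.

Fix an $r$-clique $\sigma$ and write $u=u(\sigma)$. Assign each vertex of $\sigma$ to itself. Assign each vertex outside $\sigma\cup N(\sigma)$ to the smallest vertex of $\sigma$ with which it conflicts. This gives $r$ blocks, of sizes $n_1,\dots,n_r\ge1$ with sum $n-u$.

Give the vertices independent uniform labels in $[0,1]$. Let $\mathcal E_\sigma$ be the event that each vertex of $\sigma$ has the largest label in its block and a larger label than every vertex of $N(\sigma)$. Scan the vertices by decreasing label, keep each one that is adjacent to all those already kept, and stop when $r$ have been kept.

On $\mathcal E_\sigma$ the scan returns $\sigma$. Indeed, until $\sigma$ is exhausted, each scanned vertex outside $\sigma$ comes after the vertex of $\sigma$ to which it is assigned, and is rejected.

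We claim that

$$
\Pr[\mathcal E_\sigma]\ge1/\Phi(u/n). \tag{8}
$$

If $u=0$, then $\Pr[\mathcal E_\sigma]=\prod_i1/n_i\ge(r/n)^r$. If $u\ge1$, conditioning on the largest label in $N(\sigma)$ gives

$$
\Pr[\mathcal E_\sigma]=\int_0^1ux^{u-1}g(x)\,dx,\qquad g(x)=\prod_{i=1}^r\frac{1-x^{n_i}}{n_i}.
$$

Since $g$ decreases, the integral is at least $x^ug(x)$ for every $x\in(0,1)$. The function $\nu\mapsto(1-x^\nu)/\nu=\int_x^1y^{\nu-1}dy$ is log-convex by Hölder's inequality. Hence $g(x)\ge((1-x^\nu)/\nu)^r$ for $\nu=(n-u)/r$. Choose $x$ with $x^\nu=u/n$. Then $(1-x^\nu)/\nu=r/n$ and $x^u=b(u/n)^{-r}$, which proves (8).

The sampler runs the scan. If it obtains an $r$-clique $\sigma$, it checks that $u(\sigma)\le\alpha n$ and that $\mathcal E_\sigma$ occurred. It then returns $\sigma$ with probability $1/(\Phi(\alpha)\Pr[\mathcal E_\sigma])$. This number is at most $1$ by (8), and it is computable in polynomial time because the integrand above is a polynomial of degree less than $n$. ∎

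### A.3 Reversed walk

**Lemma 3.** *Given $\bar z\in[z,1]$ and an integer $\ell\ge1$, put $\alpha=\min\{1,(2\bar z)^{1/r}\}$ and $C=r\ell\,\Phi(\alpha)$. There is a classical procedure, running in time $\ell\cdot\mathrm{poly}(n)$, that returns each $\sigma\in S_k$ with probability between $(1-2^{-\ell})/C$ and $1/C$, and otherwise fails.*

*Proof.* Let $\Omega$ be the set of ordered $r$-cliques, so $|\Omega|=zn^r$. Let $Y\subseteq\Omega$ consist of those with up-degree at most $\alpha n$. Let $Z_i$ be the Markov kernel that replaces the entry in position $i$ (modulo $r$) by a uniformly random common neighbor of the other $r-1$ entries. Each $Z_i$ is a symmetric matrix.

Start at any $\omega_0\in\Omega$ and draw $\omega_i$ from $Z_i(\omega_{i-1},\cdot)$. We first show that

$$
\Pr[\omega_0,\dots,\omega_{r-1}\notin Y]\le1/2. \tag{9}
$$

If $\alpha=1$, then $Y=\Omega$ and there is nothing to prove. Otherwise, a step from outside $Y$ has more than $\alpha n$ equally likely outcomes. So each path $\omega_0,\dots,\omega_r$ contributing to (9) has probability at most $(\alpha n)^{-r}$. Each position is rewritten once, so $\omega_0$ and $\omega_r$ determine the path. The total probability is therefore at most $|\Omega|(\alpha n)^{-r}=z/(2\bar z)\le1/2$.

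Applying (9) to $\ell$ consecutive sweeps shows that the walk visits $Y$ before time $r\ell$ with probability at least $1-2^{-\ell}$.

The procedure chooses $j$ uniformly from $\{0,\dots,r\ell-1\}$. It calls Lemma 2 and orders the result at random, which yields each $\omega_j\in Y$ with probability $1/(r!\,\Phi(\alpha))$. It then applies $Z_j,\dots,Z_1$ to obtain $\omega_{j-1},\dots,\omega_0$, and fails if any of these lies in $Y$. Otherwise it returns the set underlying $\omega_0$.

By symmetry of the kernels, the probability of ending successfully at a given $\omega_0$ is

$$
\frac1{r!\,C}\sum_{j=0}^{r\ell-1}\Pr[\text{the forward walk from $\omega_0$ first visits $Y$ at time $j$}].
$$

The sum lies in $[1-2^{-\ell},1]$. Adding over the $r!$ orderings of $\sigma$ completes the proof. ∎

### A.4 Return-time estimator

A *$(C,\kappa)$-probe* consists of the following.

- An isometry $V$ from the span of $S_k$ into $\mathrm{poly}(n)$ qubits, implemented by a polynomial-size circuit with clean ancillas.
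- A set $Y$ of basis strings that has a polynomial-time membership test and a $C$-sampler.

We require that $\|QV\psi\|^2\ge\kappa$ for every harmonic unit vector $\psi$, where $Q$ is the projector onto the span of $Y$.

**Lemma 4.** *If there is a $(C,\kappa)$-probe with $C\ge1$ and with $1/\kappa$ and $\log C$ polynomial in $n$, then the conclusion of Theorem 2 holds for this $C$.*

*Proof.* Let $E=V\Pi V^\dagger$ and $L=\lceil\kappa^{-1}\ln(8/\epsilon)\rceil$. Run the sampler, and reject if it fails. Otherwise prepare its output $|y\rangle$ and choose $j$ uniformly from $\{1,\dots,L\}$. Perform the first $j$ tests in the sequence $E,\ I-Q,\ E,\ I-Q,\dots$, and accept if all of them pass.

Given $y$ and $j$, the acceptance probability is $\langle y|E\,(E(I-Q)E)^{j-1}|y\rangle$. Let $q_1,\dots,q_{\beta_k}\in[\kappa,1]$ be the eigenvalues of $EQE$ on the range of $E$. The overall acceptance probability $\pi$ satisfies

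$$
CL\,\pi=\sum_{i=1}^{\beta_k}\sum_{j=1}^Lq_i(1-q_i)^{j-1}=\sum_{i=1}^{\beta_k}\big(1-(1-q_i)^L\big)\in\big[(1-\epsilon/8)\beta_k,\ \beta_k\big].
$$

To implement the test $E$, we undo the circuit for $V$, check that the ancillas are zero and the data lies in $S_k$, run the filter, and reapply $V$. This applies the contraction $VFV^\dagger$, which is within $\xi$ of $E$ by (4). The acceptance probability therefore changes by at most $2L\xi$.

Take $\xi=\epsilon/(16CL^2)$. The circuit has size $O^*(\delta^{-1/2})$, and its acceptance probability satisfies $|CL\pi-\beta_k|\le\epsilon\bar\beta/4$. Now apply (3) with accuracy $\epsilon/2$ and $\pi_0=1/(CL)$, and multiply the result by $CL$. Since $\frac34\bar\beta\le CL\bar\pi\le\frac54\bar\beta$, the total error is at most $(\frac14+\frac58)\epsilon\bar\beta$, and the costs are as stated. ∎

## Appendix B: Theoretical Analyses

### B.1 Error and complexity analysis: proof of Theorem 1

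**Finding the scale.** Suppose $z\le\bar z$, as is true for $\bar z=1$. Use Lemma 3 with $\ell=3$, and put $\theta=n^r/(r!\,C)$. The success probability $\pi$ satisfies $\frac78z\le\pi/\theta\le z$. Estimate $\pi/\theta$ to within $\bar z/16$, using (3) with $\pi_0=\theta\bar z$.

If the estimate is below $3\bar z/8$, then $z<\bar z/2$, and we halve $\bar z$. Otherwise $z\ge5\bar z/16>\bar z/4$, and we stop.

Since $z\ge n^{-r}$, there are at most $1+r\log_2n$ stages. Because $\alpha\ge\alpha_k$ and $\alpha^r\le2\bar z$, inequality (6) gives $\Phi(\alpha)\le(2\bar z/z)\Phi(\alpha_k)$. Hence

$$
\frac1{\theta\bar z}=\frac{3r\,\Phi(\alpha)}{|S_k|}\cdot\frac z{\bar z}\le6rK.
$$

The search thus takes time $O^*(K)$, or $O^*(\sqrt K)$ coherently, with failure probability at most $\eta/4$. Here $K\ge1$, because $b(\alpha_k)\ge e\alpha_k$ and $r!\ge(r/e)^r$.

**Sampling.** At the end of the search, $\Phi(\alpha)\le8\Phi(\alpha_k)$. Use Lemma 3 with $\ell=\lceil\log_2(4/\epsilon)\rceil$. Each trial succeeds with probability at least $1/(16r\ell K)$. So $O^*(\mathrm{n_v}K)$ trials yield $\mathrm{n_v}$ independent simplices, except with probability $\eta/4$. Conditioned on success, each simplex has probability at least $(1-2^{-\ell})/|S_k|$. The output is therefore within $\epsilon/4$ of uniform in total variation.

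**Error.** On a uniform simplex the filter accepts with probability $\operatorname{trace}(F^2)/|S_k|$, which is within $\xi^2\le\epsilon/4$ of $\beta_k/|S_k|$ by (4). The total bias is at most $\epsilon/2$. By Hoeffding's inequality, the sampling error exceeds $\epsilon/2$ with probability at most $2e^{-\mathrm{n_v}\epsilon^2/2}\le\eta/2$.

**Coherent version.** Run the sampler on a superposition of its random bits and retain those bits, so that the simplex register is in a diagonal mixed state. The search determines the success probability up to a constant factor. Fixed-point amplitude amplification (Yoder et al., 2014) then prepares the state conditioned on success, to trace distance $\epsilon/4$, in time $O^*(\sqrt K)$. Append the filter and estimate its acceptance probability to within $\epsilon/4$, using (3) with $\pi_0=1$.

**The bound (5).** If $\beta_k\ge\epsilon|S_k|$, then $|S_k|\le(n/r)^r/\epsilon$ by the extremal bound quoted in Section 1. Thus $(e\alpha_k)^r=e^rz\le e\sqrt r/\epsilon$. By (6),

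$$
\Phi(\alpha_k)\le\max\{1,(e\alpha_k)^r\}\,\Phi(1/e)\le\frac{e\sqrt r}\epsilon\,\Phi(1/e),
$$

and $b(1/e)=e^{1/(e-1)}<1.79$. ∎

### B.2 A probe for every graph: proof of Theorem 2(a)

Let $\psi$ be a harmonic unit vector, and let $\bar u$ be the mean of $u(\sigma)$ under the distribution $|\psi_\sigma|^2$. We use (7), the bound on the number of entries in a column, and $2|\psi_\sigma\psi_{\sigma'}|\le|\psi_\sigma|^2+|\psi_{\sigma'}|^2$. They give

$$
r+\bar u=-\langle\psi|\widehat A|\psi\rangle\le n-r-\bar u. \tag{10}
$$

So $2\bar u\le n-2r$. In particular, no such $\psi$ exists when $r>n/2$. Otherwise, Markov's inequality for the integer $2u$ gives

$$
\Pr[2u>n-2r]\le\frac{n-2r}{n-2r+1}\le1-\frac1n.
$$

Take $V$ to be the identity and $Y=\{\sigma\in S_k:u(\sigma)\le n/2-r\}$. By Lemma 2, this is a $(C,1/n)$-probe with $C=\Phi(\frac12-\frac rn)\le(2n/r)^r$. Lemma 4 now applies.

Finally, put $\rho=r/n$. Since $\ln b(\alpha)\le\sqrt\alpha$,

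$$
\frac{\ln C}n\le\rho\ln\frac1\rho+\rho\sqrt{\tfrac12-\rho}\le\frac1e+\frac1{3\sqrt6}<\ln1.66. \qquad\blacksquare
$$

### B.3 A nearly optimal probe: proof of Theorem 2(b)

We set aside a small random part $R$ of the simplex, after which most of the remaining vertices have few conflicts in $N(R)$. This resembles the fingerprints of Kleitman & Winston (1982). We then show that a harmonic vector must have noticeable weight either on simplices that the greedy sampler finds cheaply, or on a small family of Slater determinants. Passing to links follows Garland (1973) and Aharoni et al. (2005). Lew (2024) used operators of the form $\widehat M$ to bound the spectra of clique complexes.

**Construction.** Fix $t\in(0,1/26]$, to be chosen in terms of $\gamma$, and assume

$$
n/r\ge2t^{-5}(3e)^{1/t^5}. \tag{11}
$$

Put

$$
p=\lfloor t^2r\rfloor,\qquad d=\frac n{t^3r},\qquad j_0=\lceil t^5r\rceil,\qquad j_1=\lceil r/t^5\rceil .
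$$

Then $r\le tn$, $\ j_1\le2r/t^5\le n$ and $p+j_0\le r$.

For each $p$-set $R$, let $A_R$ be $A$ with the rows and columns outside $N(R)$ set to zero. Let $W_R$ be the set of vertices of $N(R)$ that have at most $d$ conflicts inside $N(R)$. Define

$$
M_R=\tfrac12\big(I_{W_R}A_R+A_RI_{W_R}\big),\qquad\text{so that}\qquad\|M_R\|_{\mathrm F}^2\le nd=\frac{n^2}{t^3r}. \tag{12}
$$

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M_R$. Jacobi's eigenvalue method computes, deterministically and in polynomial time, a product $O_R$ of plane rotations with

$$
\big\|O_R^{\mathsf T}M_RO_R-\operatorname{diag}(\mu_1,\dots,\mu_n)\big\|\le1.
$$

Each plane rotation lifts to a two-mode fermionic gate (Kivlichan et al., 2018). This gives a polynomial-size circuit $U_R$ that preserves Hamming weight and satisfies $U_R\widehat{M_R}U_R^\dagger=\widehat{O_R^{\mathsf T}M_RO_R}$. It can be controlled on $R$ by computing and then uncomputing the rotations.

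Let $a_R$ be the product of the $a_v$, $v\in R$, in increasing order. The isometry $V$ first applies

$$
\psi\longmapsto\sum_{|R|=p}|R\rangle\otimes\phi_R,\qquad\phi_R=\binom rp^{-1/2}a_R\psi. \tag{13}
$$

This splits a simplex $\sigma$, with a sign, into a uniform superposition of pairs $(R,\sigma\setminus R)$. It is implemented by preparing a superposition over the $p$-subsets of the $r$ positions, followed by reversible classical computation. Next, $V$ adjoins a flag qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$, and applies $U_R$ to the second register when the flag is $1$.

The set $Y$ has one part for each value of the flag.

- With flag $0$, it contains the splittings $(R,\tau)$ of simplices $\sigma=R\sqcup\tau\in S_k$, $|R|=p$, for which $|\tau\setminus W_R|\le12tr$ and $|N(\sigma)\cap W_R|\le12tn$.
- With flag $1$, it contains the pairs $(R,J)$ with $|R|=p$, $|J|=r-p$ and $|J\cap[j_1]|\ge j_0$. We call such a set $J$ *crowded*.

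Both conditions can be tested in polynomial time.

**Overlap.** Fix a harmonic unit vector $\psi$. Measuring the state (13) gives a pair $(R,\tau)$, where $\sigma=R\sqcup\tau$ has distribution $|\psi_\sigma|^2$ and $R$ is a uniform $p$-subset of $\sigma$. Let $\mathbb E$ denote expectation under this distribution. For operators $X_R$, write $\langle X_R\rangle=\sum_R\langle\phi_R|X_R|\phi_R\rangle$.

*Step 1: most of $\tau$ lies in $W_R$.* Fix $\sigma$, order it at random as $v_1,\dots,v_r$, and take $R=\{v_1,\dots,v_p\}$. If a vertex $w\in N(R)$ conflicts with $v_{p+1}$, then $v_{p+1}$ is its only conflict among $v_1,\dots,v_{p+1}$. For fixed $w$, this has probability at most $1/(p+1)$ by symmetry. So the expected number of conflicts of $v_{p+1}$ in $N(R)$ is at most $n/(p+1)\le td$. Markov's inequality gives $\Pr[v_{p+1}\notin W_R]\le t$, and hence

$$
\mathbb E\,|\tau\setminus W_R|\le tr. \tag{14}
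$$

*Step 2: the vectors $\phi_R$ are nearly harmonic.* We have $\phi_R=0$ unless $R$ is a clique. When it is, $\phi_R$ is a chain in the clique complex of $G[N(R)]$. Write $\partial_R$ and $\Delta^R$ for the boundary operator and Laplacian of that complex. Since the $a_v$ anticommute and $\partial\psi=0$, we have $\partial_R\phi_R=0$.

Next, $a_R^\dagger a_v^\dagger a_wa_R=a_v^\dagger a_R^\dagger a_Ra_w$, and $\sum_Ra_R^\dagger a_R$ equals $\binom{r-1}p$ on states of weight $r-1$. With the equality in (10), this gives

$$
\langle\widehat{A_R}\rangle=\langle\widehat A\rangle=\Big(1-\frac pr\Big)\langle\psi|\widehat A|\psi\rangle=-\Big(1-\frac pr\Big)(r+\bar u).
$$

The common neighbors of $\tau$ in $G[N(R)]$ are exactly $N(\sigma)$. Formula (7) for that graph therefore yields

$$
\langle\Delta^R\rangle=(r-p)+\bar u-\Big(1-\frac pr\Big)(r+\bar u)=\frac pr\,\bar u\le t^2n.
$$

Now apply Lemma 1 to $G[N(R)]$ with $W=W_R$, and take the real part of the expectation in $\phi_R$. Since $\partial_R\phi_R=0$, the left side is at most $\|\partial_R^\dagger\phi_R\|\,\sqrt n\,\|\phi_R\|$. By Cauchy–Schwarz, these bounds sum over $R$ to at most $\sqrt{n\langle\Delta^R\rangle}\le tn$. On the right side, $D_{W_R}$ is at least $|N(\sigma)\cap W_R|$, and the Hermitian part of $\widehat{I_{W_R}A_R}$ is $\widehat{M_R}$. Thus

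$$
\mathbb E\,|N(\sigma)\cap W_R|+\langle\widehat{M_R}\rangle\le tn. \tag{15}
$$

*Step 3: only crowded sets make $\widehat{M_R}$ very negative.* On states of weight $r-p$, the operator $U_R\widehat{M_R}U_R^\dagger$ is within $r\le tn$, in norm, of the diagonal operator with entries $\sum_{i\in J}\mu_i$. By (12), every such entry is at least $-\sqrt r\,\|M_R\|_{\mathrm F}\ge-t^{-3/2}n$.

For $i>j_1$ we have $\mu_i\ge-\|M_R\|_{\mathrm F}/\sqrt{j_1}\ge-tn/r$. If $J$ is not crowded, then $|J\cap[j_1]|<t^5r$, so

$$
\sum_{i\in J}\mu_i\ge-\sqrt{t^5r}\,\|M_R\|_{\mathrm F}-tn\ge-2tn.
$$

Let $q$ be the probability of observing a crowded set in $V\psi$, given flag $1$. We have shown that

$$
\langle\widehat{M_R}\rangle\ge-3tn-t^{-3/2}nq. \tag{16}
$$

*Step 4: combining the bounds.* From (14), (15) and (16),

$$
\mathbb E\left[\frac{|\tau\setminus W_R|}r+\frac{|N(\sigma)\cap W_R|}n\right]\le5t+t^{-3/2}q.
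$$

If $q\le t^{5/2}$, the right side is at most $6t$. Markov's inequality then shows that the flag-$0$ conditions hold with probability at least $1/2$, so $\|QV\psi\|^2\ge1/4$. If $q>t^{5/2}$, the flag-$1$ part alone gives $\|QV\psi\|^2\ge t^{5/2}/2$. In both cases we may take $\kappa=t^{5/2}/2$.

**Sampling the flag-$0$ part.** Fix an integer $0\le i\le12tr$ and put $r'=r-p-i$, so $r'\ge r/2\ge1$. Choose a $p$-set $R$ and an $i$-set $H$ uniformly from $[n]$. Fail unless they are disjoint, $R\cup H$ is a clique, and $H\cap W_R=\emptyset$. Apply Lemma 2 to $G[W_R\cap N(R\cup H)]$, with clique size $r'$ and $\alpha=12t$. If it returns $\tau'$, output $(R,H\cup\tau')$.

The common neighbors of $\tau'$ in this graph are exactly $N(\sigma)\cap W_R$, where $\sigma=R\cup H\cup\tau'$. So this is a $C_i$-sampler for the flag-$0$ elements with $|\tau\setminus W_R|=i$, where

$$
C_i=\binom np\binom ni\Big(\frac{b(12t)\,n}{r'}\Big)^{r'}\le\Big(\frac nr\Big)^r\Big(b(12t)\,e^{13t+\mathrm{Ent}(p/r,\,i/r,\,r'/r)}\Big)^r.
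$$

Here $\mathrm{Ent}$ is entropy in nats, and we used $\binom nj\le(en/j)^j$ and $p+i\le13tr$. As $t\to0$, the last bracket tends to $1$ uniformly in $i$, $r$ and $n$. Choose $t$ so that it is at most $1+\gamma$.

**Sampling the flag-$1$ part.** Choose uniformly a $p$-set $R\subseteq[n]$, a $j_0$-set $J_0\subseteq[j_1]$ and an $(r-p-j_0)$-set $J_1\subseteq[n]$. Output $(R,J_0\cup J_1)$ if every element of $J_1$ exceeds every element of $J_0$. Each crowded set arises in exactly one way, so this is a $C'$-sampler with

$$
C'=\binom np\binom{j_1}{j_0}\binom n{r-p-j_0}\le\Big(\frac{j_1}n\Big)^{j_0}\frac{(3n)^r}{r!}\le\Big(\frac{2r}{t^5n}\Big)^{t^5r}\Big(\frac{3en}r\Big)^r\le\Big(\frac nr\Big)^r.
$$

The first inequality bounds a trinomial coefficient by $3^r$, and the last one is (11).

Combining the samplers gives a probe of cost $C'+\sum_iC_i\le(r+2)((1+\gamma)n/r)^r$, with $\kappa$ depending only on $\gamma$. Lemma 4 completes the proof, with $c_\gamma$ equal to the right side of (11). ∎

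### B.4 The density threshold: proof of Theorem 3

**Part (a).** Apply Lemma 2 with $\alpha=1/(r+1)$. It gives a $C$-sampler for $Y=\{\sigma\in S_k:u(\sigma)\le n/(r+1)\}$, with $C=(r+1)(n/r)^r$.

Since $\Pi\Delta_k=0$, formula (7) gives $(r+u(\sigma))\,\Pi|\sigma\rangle=-\Pi P\widehat A|\sigma\rangle$. Also $\|P\widehat A|\sigma\rangle\|^2\le n$. For $\sigma\in S_k\setminus Y$, it follows that

$$
\langle\sigma|\Pi|\sigma\rangle\le\frac n{u(\sigma)^2}\le\frac{(r+1)^2}n\le\frac\epsilon4.
$$

Run the sampler and, if it succeeds, the filter with $\xi=\epsilon/4$. The acceptance probability $\pi$ satisfies $C\pi=\sum_{\sigma\in Y}\langle\sigma|F^2|\sigma\rangle$. By (4) and the last display, $|C\pi-\beta_k|\le\epsilon|S_k|/4$.

Apply (3) with independent runs, accuracy $\epsilon/2$ and $\pi_0=s/C$. Since $C\bar\pi\le|S_k|$, this adds an error of at most $\epsilon|S_k|/2$. It uses $O^*(\epsilon^{-2}(1+C/s))$ runs. ∎

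**Part (b).** By Valiant & Vazirani (1986), deciding satisfiability of a 3-CNF formula with at most one satisfying assignment is NP-hard under randomized reductions. Take such a formula with $c\ge2$ clauses, in which every variable occurs. Put $r=\lceil(3c)^{1/\gamma}\rceil\ge7$ and $n=8r^3$. Then $n\ge40(r+1)^2$, as part (a) requires for $\epsilon=1/10$.

We build a padded version of the consistency graph of Feige et al. (1996).

1. For each clause, create a group of $r^2$ vertices for each of its at most seven satisfying partial assignments, and one *reference* group of $r^2$ vertices.
2. Completely join two groups from different clauses if both are reference groups, or if they represent consistent partial assignments.
3. Add $r-c$ groups of $8r^2$ vertices, each completely joined to every other group.
4. Add isolated vertices until there are $n$ in total.

An $r$-clique has one vertex from each clause and one from each added group, and there are no larger cliques. Hence $S_k$ is a disjoint union of *boxes*, each a product of $r$ groups. There is one reference box, and a second box exactly when the formula is satisfiable. Each box has size

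$$
s=(r^2)^c(8r^2)^{r-c}=8^{-c}(n/r)^r\ge2^{-r^\gamma}(n/r)^r.
$$

Since $c\ge2$, simplices in different boxes share no $(k-1)$-face, so $\Delta_k$ is a direct sum over boxes. Order the vertices by clause and then by added group. On each box, $\Delta_k$ is then the sum over the $r$ tensor factors of the all-ones matrix on that factor. Its nonzero eigenvalues are at least $r^2$, so we may take $\delta=r^2/n$. Its kernel has dimension

$$
\beta^*=(r^2-1)^c(8r^2-1)^{r-c}\ge(1-r^{-2})^r\,s\ge s/2.
$$

Thus $\beta_k=2\beta^*$ if the formula is satisfiable, and $\beta_k=\beta^*$ otherwise. An estimate with error at most $|S_k|/10\le s/5<\beta^*/2$ distinguishes the two cases. ∎
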